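# How Deep Must Temporal Graph Kernels Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** On static graphs with $n$ vertices, the Weisfeiler–Leman subtree kernel gains no distinguishing power after $2n$ iterations, and the random walk kernel gains none from walks longer than $2n$. Both kernels have been lifted to temporal graphs through the directed line graph expansion, whose size is not bounded in terms of $n$. We ask whether the necessary depth is then governed by the number of vertices or by the lifetime $T$, and we find opposite answers for the two kernels. Weisfeiler–Leman refinement of the expansion stabilizes after $2n^2+1$ iterations, whatever the lifetime, the labels and the number of temporal edges. The quadratic order is optimal for directed temporal graphs. In contrast, there are unlabeled undirected temporal graphs on six vertices that walk counts distinguish only at length $\Omega(T/\log^4 T)$. This is optimal up to the logarithmic factor.

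**Keywords:** Temporal graphs, Kernels, Color refinement, Temporal walks

## 1 Introduction

Contact data often describe a fixed group of persons observed for a long time. To classify dissemination processes on such data, Oettershagen, Kriege, Morris and Mutzel [14] transform a temporal graph into a static one and apply a standard kernel. Their *directed line graph expansion* has one node for each direction of each contact, and its walks correspond to the temporal walks of the input. The user then chooses a *depth*: the number of Weisfeiler–Leman (WL) iterations, or the maximum walk length.

The expansion is acyclic, so a depth equal to the lifetime $T$ always suffices. For static graphs, however, the necessary depth is bounded by the number of vertices. Does observing the same persons for longer force us to use a deeper kernel?

The static argument for WL does not settle this. It relies on the fact that separated vertices stay separated. Suppose instead that Alice first meets a person of type X and then one of type Y, while Bob meets these types in the opposite order. Between the two meetings, their multisets of future contacts differ. Before both meetings, the multisets agree. Thus the same two vertices can be separated repeatedly, at different times and in different iterations.

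We show that this kind of cancellation can sustain WL refinement for only quadratically many iterations. For walk counts, which are linear, it can hide a difference for almost the entire lifetime.

### 1.1 Contributions

1. We prove that WL refinement of the directed line graph expansion of any temporal graph with $n$ vertices stabilizes after $2n^2+1$ iterations (Theorem 3.1). For directed temporal graphs, we give a lower bound of the same order (Theorem 3.6).
2. We construct temporal graphs on six vertices whose walk counts first differ at length $\Omega(T/\log^4T)$ (Theorem 4.1). A constant number of WL iterations distinguishes the same graphs.
3. We obtain a lifetime-independent bound also for non-strict temporal color refinement (Theorem 3.7). No such bound holds for the static expansion of [14] (Proposition 3.8).

### 1.2 Related Work

Static color refinement stabilizes within $n-1$ iterations, and Kiefer and McKay [10] show that this value is attained. Labeled walks of length below $2n$ decide whether two static graphs have the same walk counts, by the standard dimension argument for automata [16]. Fuhlbrück et al. [7] prove asymptotically matching lower bounds for walks from a single vertex. Kriege [12] compares the expressive power of the two kernels.

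The closest work is by Stamm, Naima and Schaub [15], who define color refinement along non-strict temporal walks. They observe that the successor sets of a vertex are nested, and use this to compute each round in near-linear time. They bound the number of rounds by twice the number of temporal edges. We also rely on nestedness. Heeg et al. [9] study the expressive power of bidirectional refinement on an augmented event graph. To our knowledge, no bound in terms of $n$ alone was known for refinement along temporal walks.

If a temporal graph has two vertices that always carry equal labels, its temporal walks correspond to the subsequences of a word. Length $O(\sqrt T)$ then suffices, by the reconstruction theorem of Krasikov and Roditty [11]. Theorem 4.1 rules out every bound $O(T^{1-\varepsilon})$ on six vertices.

Our lower bounds use several known ideas. Theorem 3.6 follows Bennett's scheme of computing, keeping a checkpoint and uncomputing [2]. Theorem 4.1 uses matrix products for temporal walks [8], signed double covers [3], and the three-register programs of Ben-Or and Cleve [1]. These programs compute $y^k$ in quadratic length. Cleve [4] achieves length $k^{1+\varepsilon}$ with a number of registers depending on $\varepsilon$. Elkasapy's free group words [5] give cancellation up to order $k$ in length about $k^{1.44}$. We reach length $O(k\log^4k)$ with three registers. The device of conjugating by powers of a $2\times2$ block comes from work on distortion in $\mathrm{SL}_3(\mathbb Z)$ [13].

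## 2 Preliminaries

A *directed temporal graph* $\mathbf G$ consists of a finite vertex set $V$, a finite set of *arcs*, and labels $l(v,t)$ for vertices $v$ and times $t$. An arc $e=(u,v,t)$ has a *tail* $u$, a *head* $v\ne u$, and a positive integer time $t(e)=t$. The *lifetime* is the largest time of an arc. Undirected temporal graphs, which are the setting of [14], form the special case in which each temporal edge $(\{u,v\},t)$ stands for two opposite arcs. A graph is *unlabeled* if $l$ is constant.

The *successors* of an arc $e$ are
$$N(e)=\{f \mid \operatorname{tail}(f)=\operatorname{head}(e),\ t(f)>t(e)\}.$$
A *temporal walk* of length $\ell$ is a sequence of $\ell$ arcs in which each arc after the first is a successor of the previous one.

**Definition 1 ([14]).** The *directed line graph expansion* $DL(\mathbf G)$ has the arcs of $\mathbf G$ as its nodes, and an edge from $e$ to each $f\in N(e)$. The node $e=(u,v,t)$ has the label $l^0(e)=(l(u,t),l(v,t+1))$.

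We do not use the optional annotation of edges with waiting times.

### 2.1 Kernels and Their Depth

The feature vector of the *$k$-step random walk kernel* counts the walks of length at most $k$ by label sequence. On $DL(\mathbf G)$, these are the temporal walks of lengths $1,\dots,k+1$.

The *WL subtree kernel* refines the node labels by
$$l^h(e)=\bigl(l^{h-1}(e),\ \{\!\{\,l^{h-1}(f)\mid f\in N(e)\,\}\!\}\bigr).$$
Its feature vector at depth $h$ consists of the histograms of $l^0,\dots,l^h$. We aggregate over successors, in line with the interpretation by temporal walks in [14]. Reversing time and arcs covers aggregation over predecessors. By induction, $l^h(e)$ determines the labeled counts of walks of length at most $h$ starting at $e$.

A kernel *distinguishes* two graphs at a given depth if their feature vectors differ.

We write $e\equiv_h f$ if $l^h(e)=l^h(f)$, and call the equivalence classes *$h$-classes*. Iteration $h$ *splits* an $(h-1)$-class if this class contains at least two $h$-classes. Once an iteration splits no class, no later iteration does. Two properties follow directly from the definitions.

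- **(P1)** If $e$ and $f$ have the same head and $t(e)\le t(f)$, then $N(f)\subseteq N(e)$.
- **(P2)** If $e\equiv_h f$ and $D$ is an $i$-class with $i<h$, then $|N(e)\cap D|=|N(f)\cap D|$. In particular, $e\equiv_1 f$ implies that the *outdegrees* $|N(e)|$ and $|N(f)|$ agree.

## 3 The Depth of the Weisfeiler–Leman Kernel

Table 1 summarizes our bounds.

| Representation | WL iterations | Walk length |
|---|---|---|
| Static graph (known) | $O(n)$ | $O(n)$ |
| Line graph expansion, directed input | $\Theta(n^2)$ | $\Omega(T/\log^4T)$ and $O(T)$ |
| Line graph expansion, undirected input | $\Omega(n)$ and $O(n^2)$ | $\Omega(T/\log^4T)$ and $O(T)$ |
| Static expansion | $\Theta(T)$ | $\Theta(T)$ |

*Table 1: Worst-case depth needed for two distinguishable graphs with $n\ge6$ vertices and lifetime at most $T$. The lower bounds in $n$ assume that $T$ is large enough.*

### 3.1 A Bound Independent of the Lifetime

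**Theorem 3.1.** *Let $\mathbf G$ be a labeled, directed or undirected temporal graph with $n$ vertices. No iteration $h>2n^2+1$ splits a class of $DL(\mathbf G)$.*

We trace a late split back to its causes and record one point in time for each iteration. A rank argument bounds the decreasing subsequences of these times, and an acyclicity argument bounds the non-decreasing ones.

**Definition 2 (Split time).** Let $C$ be a $(j-1)$-class that iteration $j$ splits. Among all $e,f\in C$ with $e\not\equiv_j f$ and $t(e)\le t(f)$, choose a pair minimizing $t(f)$. We call $(e,f)$ the *witness* of $C$, and $t(f)$ its *split time*.

By minimality, all arcs of $C$ earlier than the split time belong to a single $j$-class.

**Lemma 3.2.** *Suppose that iteration $M$ splits a class. Then there are classes $C_1,\dots,C_M$, where $C_j$ is a $(j-1)$-class split by iteration $j$, with the following properties. Write $(e_j,f_j)$ for the witness of $C_j$ and $s_j$ for its split time. For every $j\ge2$:*

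1. *Every arc of $C_j$ has a successor in $C_{j-1}$.*
2. *There is a $(j-1)$-class $D_j$ such that $|N(e_j)\cap D_j|\ne|N(f_j)\cap D_j|$ and every arc of $D_j$ has time at least $s_{j-1}$.*

*Proof.* Let $C_M$ be any class split by iteration $M$, and suppose that $C_j$ has been chosen for some $j\ge 2$. Since $e_j\equiv_{j-1}f_j$ and $e_j\not\equiv_jf_j$, these arcs have different numbers of successors in some $(j-1)$-class. Let $C_{j-1}$ be the $(j-2)$-class containing that class.

By (P2), all arcs of $C_j$ have the same number of successors in $C_{j-1}$. This number is positive, which gives the first property.

As the totals for $e_j$ and $f_j$ agree, their counts differ on at least two $(j-1)$-classes inside $C_{j-1}$. In particular, iteration $j-1$ splits $C_{j-1}$. At most one of these two classes contains an arc earlier than $s_{j-1}$. Let $D_j$ be one that does not. ∎

**Lemma 3.3.** *The sequence $s_1,\dots,s_M$ has no strictly decreasing subsequence with $n+1$ terms.*

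*Proof.* Suppose that $j_0<\dots<j_n$ and $s_{j_0}>\dots>s_{j_n}$. For $p=1,\dots,n$, let $i_p$ be the smallest index greater than $j_{p-1}$ with $s_{i_p}<s_{j_{p-1}}$. Then $i_p\le j_p$, so $2\le i_1<\dots<i_n$. For $p\le q$ we have
$$s_{i_p-1}\ \ge\ s_{j_{p-1}}\ \ge\ s_{j_{q-1}}\ >\ s_{i_q}.\tag{1}$$

Define $F_p\in\mathbb R^V$ by letting $F_p(v)$ count the arcs of $D_{i_p}$ with tail $v$. With $\mathbf 1_v$ denoting the unit vector of $v$, put
$$u_q=\mathbf 1_{\operatorname{head}(e_{i_q})}-\mathbf 1_{\operatorname{head}(f_{i_q})}.$$
If $p\le q$, then by (1) every arc of $D_{i_p}$ is later than both $e_{i_q}$ and $f_{i_q}$. Therefore
$$\langle F_p,u_q\rangle=|N(e_{i_q})\cap D_{i_p}|-|N(f_{i_q})\cap D_{i_p}|.$$
For $p=q$ this is nonzero by Lemma 3.2. For $p<q$ it is zero by (P2), because $e_{i_q}\equiv_{i_q-1}f_{i_q}$ and $D_{i_p}$ is an $(i_p-1)$-class.

The matrix $(\langle F_p,u_q\rangle)_{p,q}$ is thus triangular with nonzero diagonal, so $u_1,\dots,u_n$ are linearly independent. But they all lie in the $(n-1)$-dimensional space of vectors with coordinate sum zero. ∎

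Let $Q_r$ be the directed graph whose nodes are the $r$-classes, with an edge $K\to K'$ if some arc of $K$ has a successor in $K'$. Loops are allowed and count as cycles. Although $DL(\mathbf G)$ is acyclic, $Q_r$ may have cycles for small $r$.

**Lemma 3.4.** *If $r\ge n^2+1$, then $Q_r$ is acyclic.*

*Proof.* Suppose that $K_0,\dots,K_{p-1}$ is a shortest cycle, with indices taken modulo $p$.

*Shortening.* Choose $w_i\in K_i$ with a successor in $K_{i+1}$. Suppose that two of these arcs, $w_i$ and $w_j$, have the same head. By (P1) we may assume $N(w_i)\subseteq N(w_j)$. Then $K_j\to K_{i+1}$ is an edge, and $K_{i+1},\dots,K_j$ is a shorter cycle. Hence the heads are distinct, so $p\le n$ and $r\ge np+1$.

*Lifting.* We construct a temporal walk $g_0,\dots,g_{np}$ such that $g_i$ is $\equiv_{r-i}$-equivalent to the members of $K_i$. Start with any $g_0\in K_0$. Given $g_i$ with $i<np$, we have $g_i\equiv_{r-i}w_i$. By (P2), $g_i$ has a successor $g_{i+1}$ in the $(r-i-1)$-class containing $K_{i+1}$.

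Since $r-np\ge1$, each $g_i$ has the same outdegree as the members of $K_i$. Two of the $n+1$ arcs $g_0,g_p,\dots,g_{np}$ share their head, say $g_a$ and $g_b$ with $a<b$. Their successor sets are nested and have equal size, so
$$N(g_a)=N(g_b).\tag{2}$$

Now $g_{a+1}\in N(g_b)$ gives $t(g_{a+1})>t(g_b)$. This is impossible, because $a+1\le b$ and times increase along the walk. ∎

*Proof of Theorem 3.1.* Let $r=n^2+1$, and suppose that iteration $M=2n^2+2$ splits a class. Apply Lemma 3.2. By the Erdős–Szekeres theorem [6], any $n^2+1$ numbers contain a subsequence with $n+1$ terms that is strictly decreasing or non-decreasing. For $s_{r+1},\dots,s_M$, Lemma 3.3 excludes the first case.

Among the $n+1$ indices of a non-decreasing subsequence, there are $i<j$ such that $f_i$ and $f_j$ have the same head. Since $t(f_i)=s_i\le s_j=t(f_j)$, property (P1) gives $N(f_j)\subseteq N(f_i)$. Hence $f_i\in C_i$ has a successor in $C_{j-1}$.

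Every $C_m$ with $m>r$ lies within one $r$-class. Therefore
$$C_{j-1}\to C_{j-2}\to\dots\to C_i\to C_{j-1}\tag{3}$$
induces a closed walk of length $j-i\ge1$ in $Q_r$. This contradicts Lemma 3.4. ∎

**Corollary 3.5.** *Let $\mathbf G$ and $\mathbf H$ have at most $n$ vertices each. If $8n^2+1$ WL iterations do not distinguish $DL(\mathbf G)$ and $DL(\mathbf H)$, then neither kernel distinguishes them at any depth.*

*Proof.* Apply Theorem 3.1 to the disjoint union of $\mathbf G$ and $\mathbf H$. Each class contains equally many arcs from both graphs, and the classes no longer change. So the WL histograms agree at every depth, and they determine the labeled walk counts. ∎

### 3.2 Lower Bounds

**Theorem 3.6.** *For every $q\ge1$, there are two unlabeled directed temporal graphs with $4q+1$ vertices whose line graph expansions are first distinguished in iteration $q^2+1$.*

*Proof.* We insert arcs in order of strictly decreasing time. Let $O(v)$ be the set of arcs with tail $v$ inserted so far. A new arc with head $v$ has the current set $O(v)$ as its successor set. Later insertions change neither this successor set nor the colors of the arc.

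For a pair of vertices $P=(P^+,P^-)$, define its current *level* as the least $h\ge1$ for which $O(P^+)$ and $O(P^-)$ have different multisets of $l^{h-1}$-colors. If there is no such $h$, call $P$ *clean*. If $P$ has level $h$, then two new arcs with heads $P^+$ and $P^-$ are first separated in iteration $h$. We use two operations on disjoint pairs $P$ and $P'$.

- To *copy* $P'$ to a clean pair $P$, insert arcs from $P^+$ to $P'^+$ and from $P^-$ to $P'^-$. If $P'$ has level $h$, then $P$ now has level $h+1$.
- To *erase* this copy, insert arcs from $P^+$ to $P'^-$ and from $P^-$ to $P'^+$. Suppose that neither pair has received other outgoing arcs since the copy. Then the two arcs into $P'^+$ have the same successor set, as do the two arcs into $P'^-$. Hence $P$ is clean again.

Take pairs $K_0,\dots,K_q$, pairs $P_1,\dots,P_{q-1}$, and one further vertex $z$. First insert an arc from $K_0^+$ to $z$, so that $K_0$ has level $1$.

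Then run phases $i=1,\dots,q$. In phase $i$, write $P_0=K_{i-1}$ and $P_q=K_i$. For $j=1,\dots,q$, copy $P_{j-1}$ to $P_j$. Afterwards, erase the copies in $P_{q-1},\dots,P_1$, in this order. The order ensures the condition for erasing. After the phase, $P_1,\dots,P_{q-1}$ are clean and $K_i$ has level $iq+1$.

Finally, obtain $\mathbf G$ by inserting an arc from $z$ to $K_q^+$, and $\mathbf H$ by inserting an arc from $z$ to $K_q^-$ instead. All other arcs have the same colors in both graphs. The two final arcs are first separated in iteration $q^2+1$. ∎

For undirected graphs, paths with increasing times give a linear lower bound. Compare two disjoint paths of lengths $q+1$ and $q-1$ with two disjoint paths of length $q$. Their expansions consist of directed paths and isolated nodes, and $l^h$ records the distance to the end of the path, truncated at $h$. These graphs have $2q+2$ vertices and are first distinguished in iteration $q$.

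### 3.3 Non-Strict Walks

In the *non-strict* variant, the definition of $N(e)$ requires only $t(f)\ge t(e)$. The expansion may then contain cycles.

**Theorem 3.7.** *In the non-strict variant, no iteration $h>n^5+n^4+1$ splits a class.*

*Proof.* Properties (P1) and (P2) and Lemmas 3.2 and 3.3 hold with unchanged proofs. Let $r=n^5+1$, and suppose that iteration $M=r+1+n^4$ splits a class.

Repeat the proof of Theorem 3.1 with the indices $r+1+kn^2$ for $0\le k\le n^2$. It yields a closed walk (3) in $Q_r$ whose length $p=j-i$ satisfies $n^2\le p\le n^4$. The lifting step of Lemma 3.4 applies to any closed walk with $r\ge np+1$, and again gives (2).

Now (2) implies $t(g_{a+1})\ge t(g_b)$, so $g_{a+1},\dots,g_b$ all have the same time. Their outdegrees depend only on their heads and hence take at most $n$ values. Since $b-a\ge p$, the classes $C_i,\dots,C_{j-1}$ also have at most $n$ different outdegrees.

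Fix one such outdegree $d$. By (P1), at most $n$ distinct successor sets have size $d$. Partition them by their multisets of $l^{m-1}$-colors. This partition becomes finer as $m$ increases. It becomes strictly finer at $m$ whenever $C_m$ has outdegree $d$, since $N(e_m)$ and $N(f_m)$ are then separated. So each outdegree occurs for at most $n-1$ indices $m$. This gives $p\le n(n-1)$, a contradiction. ∎

With uniform initial colors, the color of an arc $(u,v,t)$ in this variant is the color of the temporal node $(v,t)$ in [15]. The colors of all other temporal nodes are determined by the arc colors of the preceding round. Thus the refinement of [15] stabilizes after $O(n^5)$ rounds, regardless of the number of temporal edges.

### 3.4 Static Expansion

The static expansion of [14] has nodes $(v,t)$ and represents waiting by separate edges. Waiting therefore consumes depth.

**Proposition 3.8.** *For every $p\ge1$, there are two labeled undirected temporal graphs with two vertices and lifetime $2p$ whose static expansions are first distinguished at depth $p$ by either kernel.*

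*Proof.* Join the two vertices at all times $1,\dots,2p$. The static expansion has layers $1,\dots,2p+1$ with two nodes each. Its edges lead from one layer to the next, in the same pattern up to layer $2p$. Give both vertices the label $1$ only at time $p$ in $\mathbf G$, and only at time $p+1$ in $\mathbf H$. All other labels are $0$.

For $h<p$, match layer $t$ of $\mathbf G$ with layer $t+1$ of $\mathbf H$ whenever $p-h\le t\le p$. Match layer $p+1$ with layer $p-h$, and every other layer with itself. Matched nodes have the same labeled unfolding tree of depth $h$, so both feature vectors agree.

At depth $p$ they differ, since only the expansion of $\mathbf H$ has a walk of length $p$ ending in label $1$. ∎

## 4 The Depth of the Random Walk Kernel

Temporal walks have length at most $T$. We show that the random walk kernel needs almost this whole range.

**Theorem 4.1.** *There is a constant $\gamma>0$ such that, for all sufficiently large $T$, there are unlabeled undirected temporal graphs $\mathbf G$ and $\mathbf H$ on six vertices with the following properties.*

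1. *Both have lifetime at most $T$ and at most three edges per time step. One is obtained from the other by replacing a single temporal edge.*
2. *They have equally many temporal walks of every length $\ell\le\gamma T/\log^4T$.*
3. *For some larger length, their numbers of temporal walks differ.*

We first write a high power of a variable as a short product of elementary matrices. We then realize these matrices by undirected contacts.

### 4.1 Short Products for High Powers

For distinct $i,j\in\{1,2,3\}$, let $E_{ij}(f)$ be the $3\times3$ identity matrix with the additional entry $f$ at position $(i,j)$. For $f\in y\mathbb Z[y]$, let $\|f\|$ be the least number of factors of the form $E_{ij}(\pm y)$ whose product is $E_{12}(f)$. Permuting coordinates and taking inverses shows that every $E_{ij}(\pm f)$ needs the same number of factors. We have
$$\|f+g\|\le\|f\|+\|g\|,\qquad \|fg\|\le2\|f\|+2\|g\|.\tag{4}$$
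The second bound comes from the identity $E_{12}(fg)=E_{13}(f)E_{32}(g)E_{13}(-f)E_{32}(-g)$ used in [1].

**Lemma 4.2.** *Let $b=2^s$ with $s\ge0$, and let $c$ be an integer with $|c|<2^b$. Then $\|cy^b\|\le(2s+1)b^2$.*

*Proof.* Repeated squaring gives $\|y^b\|\le b^2$ and $\|(2y)^b\|\le2b^2$. We may assume $c\ge0$. We use induction on $s$, where the case $s=0$ is immediate.

For $c<2^{2b}$, write $c=c_12^b+c_0$ with $0\le c_0,c_1<2^b$. Then
$$cy^{2b}=(c_1y^b)(2y)^b+(c_0y^b)\,y^b.$$
By (4), $\|cy^{2b}\|\le4(2s+1)b^2+6b^2\le(2s+3)(2b)^2$. ∎

Raising a polynomial to the power $b$ by repeated squaring multiplies its cost by $b^2$. The next lemma reduces this factor to $4b$, at an additive cost that depends only on $b$.

**Lemma 4.3.** *For $a\ge1$ and $b=2^s\ge2$,*
$$\|y^{(a+1)b}\|\le4b\,\|y^a\|+(4s+2)b^3.$$

*Proof.* Put $z=y^a$, $d=b/2$ and $R=E_{12}(z)E_{21}(z)$. The upper left $2\times2$ block $R_0$ of $R$ has determinant $1$ and trace $2+z^2$. The Cayley–Hamilton theorem gives $(R_0-I)^2=z^2R_0$. With $c_i=(-1)^i\binom bi$, it follows that
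$$\sum_{i=0}^bc_iR_0^{\,i-d}=R_0^{-d}(R_0-I)^b=z^bI.\tag{5}$$

For a column vector $v=(v_1,v_2)^\top$, let $U(v)=E_{13}(v_1)E_{23}(v_2)$. Then $U(v)U(v')=U(v+v')$ and $RU(v)R^{-1}=U(R_0v)$. Applying (5) to $v=(y^b,0)^\top$ yields
$$\begin{aligned}
E_{13}(z^by^b)&=\prod_{i=0}^bR^{\,i-d}E_{13}(c_iy^b)R^{\,d-i}\\
&=R^{-d}E_{13}(c_0y^b)\,R\,E_{13}(c_1y^b)\,R\cdots R\,E_{13}(c_by^b)\,R^{-d}.
\end{aligned}$$

The last expression contains $2b$ factors $R^{\pm1}$, each of cost at most $2\|y^a\|$. Since $|c_i|<2^b$, each of the remaining $b+1\le2b$ factors costs at most $(2s+1)b^2$ by Lemma 4.2. ∎

**Proposition 4.4.** *For every $k\ge2$, there is an $m\ge k$ with $\|y^m\|=O(k\log^4k)$.*

*Proof.* Let $\rho(r)=2^{-r}\min\{\|y^m\|\mid m\ge2^r\}$, so that $\rho(0)=1$. For $1\le s\le r$, Lemma 4.3 gives
$$\rho(r)\le4\rho(r-s)+(4s+2)\,2^{3s-r}.$$
Choose $s=\lceil0.3r\rceil$. Then $3s-r\le3-0.1r$, so the last term is bounded by an absolute constant $K$. Hence
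$$\rho(r)+K/3\le4\bigl(\rho(r-s)+K/3\bigr).$$
As $r-s\le0.7r$, the recursion reaches $0$ after at most $1+\log_{10/7}r$ steps. Since $\log_{10/7}4<4$, we obtain $\rho(r)=O(r^4)$. Take $r=\lceil\log_2k\rceil$. ∎

### 4.2 Realization by Undirected Contacts

Call a symmetric $3\times3$ matrix $S$ a *signed snapshot* if its off-diagonal entries lie in $\{0,1,-1\}$ and its diagonal entries lie in $\{0,-1\}$. It defines a simple undirected graph on the six vertices $1^\pm,2^\pm,3^\pm$:

- If $S_{ij}=1$, insert $\{i^+,j^+\}$ and $\{i^-,j^-\}$.
- If $S_{ij}=-1$, insert $\{i^+,j^-\}$ and $\{i^-,j^+\}$. For $i=j$, this is a single edge.

Let $J$ be the $3\times6$ matrix with rows $(\mathbf 1_{i^+}-\mathbf 1_{i^-})^\top$. The adjacency matrix $A$ of this graph satisfies
$$JA=SJ.\tag{6}$$

From now on we work with formal power series in $x$ and set
$$p=1-x^2,\qquad q=1-x-x^2,\qquad y=2x^2/q.$$

**Lemma 4.5.** *For $i\ne j$ and $\sigma\in\{1,-1\}$, the matrix $(pq)^2E_{ij}(\sigma y)$ is a product of twelve matrices $I+xS$. Each $S$ is a signed snapshot whose graph has at most three edges.*

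*Proof.* For $\alpha,\beta\in\{0,-1\}$, define
$$\begin{aligned}
B(\alpha,\beta,\sigma)&=\begin{pmatrix}1+\alpha x&-\sigma x\\-\sigma x&1\end{pmatrix}\begin{pmatrix}1&\sigma x\\\sigma x&1+\beta x\end{pmatrix}\\
&=\begin{pmatrix}1+\alpha x-x^2&\sigma(\alpha-\beta)x^2\\0&1+\beta x-x^2\end{pmatrix}.
\end{aligned}$$
Place either factor on two coordinates and extend it by the identity on the third. The result has the form $I+xS$ for a signed snapshot with at most three edges. Multiplying out gives
$$B(0,-1,\sigma)\,B(-1,0,-\sigma)=pq\begin{pmatrix}1&\sigma y\\0&1\end{pmatrix},\qquad B(0,0,1)\,B(-1,-1,1)=pq\,I.$$

Let $k$ be the third coordinate. Use the first product on the coordinates $(i,j)$, followed by the second product on $(i,k)$ and on $(j,k)$. Every coordinate is scaled by $pq$ exactly twice. The twelve factors therefore multiply to $(pq)^2E_{ij}(\sigma y)$. ∎

*Proof of Theorem 4.1.* Let $A_t$ denote the adjacency matrix of a temporal graph at time $t$, and let $\mathbf 1$ be the all-ones vector. Consider the polynomial
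$$W(x)=\mathbf 1^\top(I+xA_1)(I+xA_2)\cdots(I+xA_T)\,\mathbf 1.$$
Expanding the product shows that, for $\ell\ge1$, the coefficient of $x^\ell$ is the number of temporal walks of length $\ell$.

By Proposition 4.4, there is an $m=\Omega(T/\log^4T)$ such that $L=\|y^m\|$ satisfies $12L+2\le T$. By Lemma 4.5, there are signed snapshots $S_2,\dots,S_{12L+1}$ with
$$\Pi:=\prod_{t=2}^{12L+1}(I+xS_t)=(pq)^{2L}E_{12}(y^m).$$
We define the two temporal graphs as follows.

- At time $1$, the only edge of $\mathbf G$ is $\{1^+,2^-\}$, and the only edge of $\mathbf H$ is $\{1^-,2^+\}$.
- At each time $t=2,\dots,12L+1$, both have the graph defined by $S_t$.
- At time $12L+2$, both have the single edge $\{1^+,2^+\}$. There are no later edges.

The row vectors $\mathbf 1^\top(I+xA_1)$ of $\mathbf G$ and $\mathbf H$ differ by $x\,(1,-1,0)J$. By (6), we can move $J$ through the middle factors. At the last step, $J(I+xA_{12L+2})\mathbf 1=x\,(1,1,0)^\top$. Consequently,
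$$\begin{aligned}
W_{\mathbf G}(x)-W_{\mathbf H}(x)&=x^2\,(1,-1,0)\,\Pi\,(1,1,0)^\top\\
&=x^2(pq)^{2L}y^m\\
&=2^mx^{2m+2}+\text{terms of higher degree}.
\end{aligned}$$
The walk counts agree for all lengths up to $2m+1$ and differ at length $2m+2$. ∎

By Corollary 3.5, the WL kernel distinguishes each of these pairs within $8\cdot6^2+1=289$ iterations, however large $T$ is.

## 5 Conclusion

The two kernels have the same linear depth bound on static graphs, but behave differently on the directed line graph expansion. The WL kernel reaches its full distinguishing power after $O(n^2)$ iterations. At that depth, it detects every difference in the counts of temporal walks of any length. The random walk kernel may need walks of length $\Omega(T/\log^4T)$, even on six unlabeled vertices.

Some gaps remain. For undirected temporal graphs, we have only shown that the worst-case number of WL iterations lies between linear and quadratic in $n$. We have not optimized the exponent in Theorem 3.7. We also do not know whether a logarithmic loss is necessary in Theorem 4.1, or whether fewer than six vertices suffice.
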